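\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Psg}{\mathcal{P}_{\mathrm{sg}}}
\newcommand{\Pfv}{\mathcal{P}_{\mathrm{fv}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Tilted CATE Estimation: Consistency in Every Dimension\\ and Minimax Rates under Implicit Sparsity}
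\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two potential outcomes follow linear models in $p$ covariates. Both coefficient vectors may be dense, but their difference, which determines the \emph{Conditional Average Treatment Effect} (CATE), has at most $s$ nonzero entries. Kato and Imaizumi (2023) call this \emph{implicit sparsity} and state that the difference can be estimated at the usual Lasso rate from $n<p$ observations without knowledge of the propensity score. We show that no estimator has this rate, and we determine what can be achieved. Consider bounded coefficient vectors, a nondegenerate sub-Gaussian design, independent errors, and a propensity score restricted only by overlap. Uniformly consistent estimation is then possible if and only if $s\log(ep/s)=o(n)$. When $s\log(ep/s)\le n^{1-\eta}$ for a fixed $\eta>0$, the minimax $\ell_2$ error has order $1/\sqrt{\log n}$ for sub-Gaussian errors and $p\ge n^{1+\eta}$. It has order $\sqrt{\log\log n/\log n}$ for errors with finite variance and $p\ge Cn^2$. Our main estimator weights each observation by an exponential of its outcome. It estimates no nuisance function and allows a nonlinear baseline. Under a further design condition, a convex Lasso-type program also attains the rate $1/\sqrt{\log n}$.
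\end{abstract}

\section{Introduction}
Observational studies often record more covariates than units. Many of these covariates may influence the outcome and the choice of treatment, while only a few modify the effect of the treatment. The conditional average treatment effect (CATE) is then a simple object, although the two outcome regressions are not.

\citet{KI} formalize this situation by two linear models whose coefficient vectors $\beta^1,\beta^0\in\R^p$ have an $s$-sparse difference $\beta$. Their CATE Lasso fits the controls by minimum-norm least squares and applies the Lasso to the residuals of the treated. Their main results (Theorems 6.4 and 6.5) state an $\ell_1$ error of order $s\sqrt{\log p/n}$ for $p>n$, with only unconfoundedness and overlap required of the assignment. The proof has a gap. Their Lemma A.1 treats the minimum-norm fit as $\beta^0$ plus noise, and so omits the component of $\beta^0$ orthogonal to the control covariates. We show below that the stated rate is unattainable by any method.

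This leaves open whether the CATE can be estimated at all. Other work needs more structure or fewer covariates: $p<n$ \citep{GW}, a covariance matrix common to both samples \citep{CKL}, estimable nuisance functions \citep{Kato}, or $p$ proportional to $n$ \citep{CLM,Lu}. In dense regression with unknown covariance, the explained variance cannot be estimated consistently once $p\ge n^{1+\eta}$ \citep{KV}, and \citet[Remark 3.8]{Lu} suggests the same barrier for a single coefficient.

We show that overlap removes this barrier for the CATE. If each observation is weighted by $e^{\lambda Y}$, the log-odds of treatment given $X$ change by $\lambda X^\top\beta$ plus a constant. The baseline outcome drops out. The original log-odds are unknown, but overlap bounds them, so they bias the estimate of $\beta$ by only $O(1/\lambda)$. Sub-Gaussian tails allow $\lambda$ to grow with the sample size.

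Our contributions are as follows. Write $N=n/\{s\log(ep/s)\}$, and let $\Gamma$ bound the distance of the log-odds of treatment from a constant.
\begin{itemize}[itemsep=1pt]
\item For every $p$, we attain the $\ell_2$ error $N^{-1/2}+\Gamma/\sqrt{\log(e+N\Gamma^2)}$ without knowing $\Gamma$. In a randomized experiment this is the optimal sparse rate. Under overlap alone it still tends to zero.
\item Uniform consistency is possible exactly when $N\to\infty$, even if the errors have only a finite variance. The same condition is needed when $\beta^0$ is known.
\item We prove matching lower bounds of orders $1/\sqrt{\log n}$ and $\sqrt{\log\log n/\log n}$ in the regimes given in the abstract. For $p\ge Cn^2$, the sparse rate $N^{-1/2}$ is attainable exactly when $\Gamma=O(N^{-1/2})$.
\end{itemize}

\textbf{Organization.} Sections~\ref{sec:problem} and~\ref{sec:notation} give the setting and notation, and Section~\ref{sec:model} gives the regression model. The estimators are defined in Section~\ref{sec:est} and their guarantees, with the lower bounds, are stated in Section~\ref{sec:theory}. Section~\ref{sec:related} discusses earlier work. The proofs are in the appendices.

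\section{Problem Setting}\label{sec:problem}
\subsection{Potential Outcomes and the CATE}
A unit has covariates $X\in\R^p$ and potential outcomes $Y^1,Y^0\in\R$. The target is $f(x)=\E[Y^1-Y^0\mid X=x]$.

\subsection{Observations}
The unit receives a treatment $D\in\{0,1\}$ and reveals $Y=Y^D$. The data are $n$ independent copies $(X_i,D_i,Y_i)$ of $(X,D,Y)$. The propensity score $\pi(x)=P(D=1\mid X=x)$ is unknown. Fix $\varphi\in(0,1/2)$.

\begin{assumption}[Unconfoundedness and overlap]\label{as:overlap}
Given $X$, the treatment $D$ is independent of $(Y^1,Y^0)$. Moreover, $\varphi\le\pi(X)\le1-\varphi$ almost surely.
\end{assumption}

Put $\Gamma_0=\log\{(1-\varphi)/\varphi\}$. The assignment has \emph{selection level} $\Gamma\in[0,\Gamma_0]$ if, for some constant $\ell_0\in[-\Gamma_0,\Gamma_0]$,
\begin{equation}\label{eq:Gamma}
|\logit\pi(X)-\ell_0|\le\Gamma\quad\text{almost surely}.
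\end{equation}
Level $0$ is a randomized experiment. Level $\Gamma_0$ adds nothing to Assumption~\ref{as:overlap}.

\section{Notation}\label{sec:notation}
For $1\le s\le p$, let
\[
L=s\log(ep/s),\qquad N=n/L .
\]
Note that $L\ge\log(ep)$. A random variable $\xi$ is $K$-sub-Gaussian if $\E e^{t(\xi-\E\xi)}\le e^{K^2t^2/2}$ for all real $t$. A random vector is $K$-sub-Gaussian if all its projections on unit vectors are. We fix $K\ge4$ and put $\kappa=1/(256K^{12})$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(K,\varphi)$ and may change between occurrences. We write $P_n$ for the empirical measure, $\|v\|_0$ for the number of nonzero entries of $v$, and $\|\cdot\|$ for the Euclidean or operator norm. Total variation distance and Kullback--Leibler divergence are denoted by $\TV$ and $\KL$.

\section{High-Dimensional Linear Models with Implicit Sparsity}\label{sec:model}
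\subsection{Potential Outcome Models}
Following \citet{KI}, let
\[
Y^d=X^\top\beta^d+\varepsilon^d\quad(d=0,1),\qquad\beta=\beta^1-\beta^0,
\]
so that $f(x)=x^\top\beta$.

\begin{assumption}[Implicit sparsity]\label{as:sparse}
$\|\beta\|_0\le s$ and $\|\beta^0\|,\|\beta^1\|\le K$.
\end{assumption}
\begin{assumption}[Design]\label{as:design}
$X$ is $K$-sub-Gaussian, $\|\E X\|\le K$, and $\Cov(X)\succeq K^{-2}I$.
\end{assumption}
\begin{assumption}[Errors]\label{as:error}
$\varepsilon^0$, $\varepsilon^1$ and $X$ are independent, $\E\varepsilon^d=0$, and $\E(\varepsilon^d)^2\le K^2$.
\end{assumption}

Together with Assumption~\ref{as:overlap}, the last assumption makes the errors independent of $(X,D)$. The two error laws may differ. They are unknown, as is the law of $X$.

Three points need comparison with \citet{KI}. We bound the norms of $\beta^0$ and $\beta^1$. We read their independent noise as noise independent of $X$. We bound the covariance from below, where they bound a second moment matrix. Proposition~\ref{prop:need} shows that consistency fails if any one of the three is dropped. Remark~\ref{rem:intercept} covers designs with an intercept.

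\subsection{Model Classes and Minimax Error}
Let $\Pfv$ be the class of models that satisfy Assumptions~\ref{as:overlap} and \ref{as:sparse}--\ref{as:error}. Let $\Psg(\Gamma)$ be the subclass with $K$-sub-Gaussian errors and selection level $\Gamma$. For $r\in\{1,2\}$, the minimax error over a class $\mathcal P$ is
\[
\mathcal R_r(\mathcal P)=\inf\Big\{t:\ \text{some estimator $\widehat b$ has }\sup_{P\in\mathcal P}P\big(s^{1/2-1/r}\|\widehat b-\beta\|_r>t\big)\le1/4\Big\}.
\]
Since $K^{-2}\|v\|^2\le\E(X^\top v)^2\le2K^2\|v\|^2$, the $\ell_2$ error is equivalent to the root mean squared error of the estimated CATE.

\section{Tilting for CATE Estimation}\label{sec:est}
\subsection{Estimation Strategy}
Suppose the errors are sub-Gaussian, and put $M_d(\lambda)=\E e^{\lambda\varepsilon^d}$. For a candidate $b\in\R^p$ and a set $A$ of positive probability, let
\[
\psi_\lambda(b,A)=\log\frac{\E[D\one_A(X)e^{\lambda(Y-X^\top b)}]}{\E[(1-D)\one_A(X)e^{\lambda Y}]}.
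\]
At the true parameter,
\begin{equation}\label{eq:key}
\psi_\lambda(\beta,A)-\log\frac{M_1(\lambda)}{M_0(\lambda)}
=\log\frac{\E[\pi(X)\one_A(X)e^{\lambda X^\top\beta^0}]}{\E[(1-\pi(X))\one_A(X)e^{\lambda X^\top\beta^0}]}\in[\ell_0-\Gamma,\ \ell_0+\Gamma].
\end{equation}
Hence $\psi_\lambda(\beta,A)$ varies with $A$ by at most $2\Gamma$, whatever $\lambda$ is. A wrong candidate adds a variation of order $\lambda\|b-\beta\|$, which is visible on halfspaces with normal $b-\beta$. We therefore look for the sparse $b$ with the least variation.

\subsection{The Tilted CATE Estimator}
\paragraph{(I) Tilted contrasts.} Let $\mathcal H$ be the class of halfspaces $\{x:v^\top x\ge t\}$ with $\|v\|_0\le2s$. Let $\widehat{\mathcal H}$ consist of those that contain at least $\kappa\varphi n/2$ observations from each arm. Define $\widehat\psi_\lambda$ as $\psi_\lambda$ with sample means in place of expectations, and put
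\[
\osc_\lambda(b)=\max_{A,A'\in\widehat{\mathcal H}}\big\{\widehat\psi_\lambda(b,A)-\widehat\psi_\lambda(b,A')\big\}.
\]
\paragraph{(II) Estimator of $\beta$.} For a constant $C_1\ge1$, let $\delta_\lambda=e^{C_1\lambda^2}N^{-1/2}$ and $\Lambda=\{\lambda\in\{1,2,\dots\}:\delta_\lambda\le1\}$. Take
\begin{equation}\label{eq:est}
\widehat\beta\in\argmin_{\|b\|_0\le s,\ \|b\|\le2K}\ \max_{\lambda\in\Lambda}\{\osc_\lambda(b)-\delta_\lambda\}.
\end{equation}
The criterion is continuous on a compact set. If $\Lambda$ or $\widehat{\mathcal H}$ is empty, set $\widehat\beta=0$.
\paragraph{(III) Estimator of the CATE.} Set $\widehat f(x)=x^\top\widehat\beta$. Only $s$, $K$ and $\varphi$ are used.

\subsection{The Tilted CATE Lasso}
Problem \eqref{eq:est} is combinatorial. A convex counterpart is
\begin{equation}\label{eq:lasso}
(\widehat a,\widehat\beta_{\mathrm L})\in\argmin_{|a|\le(\Gamma_0+K^2)\lambda,\ \|b\|_1\le2K\sqrt s}\ \frac1n\sum_{i=1}^ne^{\lambda Y_i}\Big\{D_ie^{-\lambda(a+X_i^\top b)}+(1-D_i)\lambda(a+X_i^\top b)\Big\}.
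\end{equation}
The expression in braces is the calibration loss that \citet{Tan} uses to fit propensity scores. The weights $e^{\lambda Y_i}$ turn it into a loss for the CATE.

\subsection{Errors with Finite Variance}
With heavy-tailed errors, $e^{\lambda Y}$ need not be integrable, and we use the minimum distance method \citep{Wolf}. Let $\mathcal C$ be the class of events
\[
\{D=d,\ X\in A,\ Y-X^\top b\le t\},\qquad d\in\{0,1\},\ A\in\mathcal H,\ \|b\|_0\le s,\ t\in(-\infty,\infty].
\]
Choose any $\widetilde P\in\Pfv$ that minimizes $\sup_{E\in\mathcal C}|\widetilde P(E)-P_n(E)|$ to within $N^{-1/2}$. Let $\widetilde\beta$ be its CATE coefficient.

\section{Theoretical Results}\label{sec:theory}
We begin with the upper bounds. They restrict the dimension only through its logarithm.

\begin{theorem}[Oracle inequality and consistency]\label{thm:main}
There are constants $C_1,C$ such that the following holds whenever $N\ge C$. For every $\Gamma\in[0,\Gamma_0]$ and $P\in\Psg(\Gamma)$, with probability at least $1-1/(4L)$,
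\[
\frac{\|\widehat\beta-\beta\|_1}{\sqrt{2s}}\le\|\widehat\beta-\beta\|\le\min_{\lambda\in\Lambda}\frac{2\Gamma+\delta_\lambda}{\kappa\lambda}
\le C\bigg(\frac1{\sqrt N}+\frac{\Gamma}{\sqrt{\log(e+N\Gamma^2)}}\bigg).
\]
The same holds if $Y^d=\mu(X)+dX^\top\beta+\varepsilon^d$, where $\|\beta\|_0\le s$, $\|\beta\|\le2K$, and $\mu$ is any function such that $\mu(X)$ is $K^2$-sub-Gaussian.
\end{theorem}

The proof is in Appendix~\ref{app:main}, which also justifies the next remark.

\begin{remark}[Intercepts]\label{rem:intercept}
Suppose $\varepsilon^1-\varepsilon^0$ is symmetric. This holds if the errors have a common law, or are Gaussian with any variances. Let $\osc_\lambda(b)$ be the range of $\widehat\psi_{\pm\lambda}(b,A)$ over $A\in\widehat{\mathcal H}$ and both signs. Then Theorem~\ref{thm:main} holds with $\E XX^\top\succeq K^{-2}I$ in place of the bound on $\Cov(X)$.
\end{remark}

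Without exponential moments of the errors, the tilt can be recovered by analytic continuation of characteristic functions (Appendix~\ref{app:fv}).

\begin{theorem}[Finite variance]\label{thm:fv}
If $N\ge C$, then for every $P\in\Pfv$, with probability at least $1-1/(4L)$,
\[
\frac{\|\widetilde\beta-\beta\|_1}{\sqrt{2s}}\le\|\widetilde\beta-\beta\|\le C\sqrt{\frac{\log\log N}{\log N}}.
\]
\end{theorem}

For the convex program we need the design to stay nondegenerate after tilting. Let $Q_\lambda$ be the probability measure proportional to $e^{\lambda x^\top\beta^0}P(X\in dx)$. The next theorem is proved in Appendix~\ref{app:lasso}.

\begin{theorem}[Tilted CATE Lasso]\label{thm:lasso}
Let $N'=n/\{s\log(ep)\}\ge C$ and $\lambda=c\sqrt{\log N'}$ for a sufficiently small $c$. Let $P\in\Psg(\Gamma)$, and suppose that for some $\kappa_1>0$,
\begin{equation}\label{eq:sb}
Q_\lambda\big(|a+v^\top X|\ge\kappa_1\|v\|\big)\ge\kappa_1\qquad\text{for all }a\in\R,\ v\in\R^p.
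\end{equation}
Then, with probability at least $1-(N')^{-1/6}$,
\[
\|\widehat\beta_{\mathrm L}-\beta\|\le C(K,\varphi,\kappa_1)\,\frac{\Gamma+(N')^{-1/12}}{\sqrt{\log N'}}.
\]
\end{theorem}

Condition \eqref{eq:sb} holds with $\kappa_1=\min(\sigma,1)/2$ if $X$ is the sum of any random vector and an independent $\mathcal N(0,\sigma^2I)$ vector. Indeed, tilting keeps the two summands independent and only shifts the Gaussian one. This covers Gaussian designs and Gaussian location mixtures.

We turn to lower bounds, which are proved in Appendix~\ref{app:lower}. Part (a) is the classical bound for sparse regression.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $r\in\{1,2\}$ and $\Gamma\in[0,\Gamma_0]$. In \textup{(b)--(d)}, let $n\ge C$ and $s\le p/2$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item If $L\ge C$, then $\mathcal R_r(\Psg(\Gamma))\ge c\min(1,N^{-1/2})$.
\item If $p\ge n\log^2n$, then, even with Gaussian errors of equal variance,
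\[
\mathcal R_r(\Psg(\Gamma))\ge c\exp\Big(-\frac{20\log n}{\log(p/n)}\Big)\frac{\Gamma}{\sqrt{\log(e+n\Gamma^2)}}.
\]
\item If $p\ge Cn^2$, then $\mathcal R_r(\Psg(\Gamma))\ge c\,\Gamma/\log(e+N\Gamma^2)$.
\item If $p\ge Cn^2$, then $\mathcal R_r(\Pfv)\ge c\sqrt{\log\log n/\log n}$.
\end{enumerate}
\end{theorem}

For $s=1$ and $p=\lceil n^{1+\eta}\rceil$, part (b) gives an $\ell_1$ error of at least a constant times $1/\sqrt{\log n}$. This rules out the rate $\sqrt{\log p/n}$ stated by \citet{KI}.\footnote{Their sparsity condition is printed as $s=o(\sqrt{\log p/n})$. We read it as $s=o(\sqrt{n/\log p})$.}

\begin{corollary}[Consistency threshold and minimax rates]\label{cor}
Let $n,p\to\infty$ and $r\in\{1,2\}$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item An estimator that is $\ell_2$-consistent uniformly over $\Pfv$ exists if and only if $s\log(ep/s)=o(n)$.
\item Fix $\eta>0$ and let $s\log(ep/s)\le n^{1-\eta}$. With constants that may depend on $\eta$,
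\[
\mathcal R_r(\Psg(\Gamma_0))\asymp\frac1{\sqrt{\log n}}\ \text{ if }p\ge n^{1+\eta},\qquad
\mathcal R_r(\Pfv)\asymp\sqrt{\frac{\log\log n}{\log n}}\ \text{ if }p\ge Cn^2 .
\]
\item If $p\ge Cn^2$ and $N\to\infty$, then $\mathcal R_r(\Psg(\Gamma))=O(N^{-1/2})$ if and only if $\Gamma=O(N^{-1/2})$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $L\to\infty$. Part (i) follows from Theorems~\ref{thm:fv} and~\ref{thm:lower}(a). In (ii), $\log N\asymp\log n$, so Theorems~\ref{thm:main} and~\ref{thm:fv} match Theorem~\ref{thm:lower}(b) and (d). For (iii), use Theorems~\ref{thm:main} and~\ref{thm:lower}(c), and note that $x/\log(e+x^2)\to\infty$ as $x=\Gamma\sqrt N\to\infty$.
\end{proof}

Last, we return to the three conditions singled out in Section~\ref{sec:model}.

\begin{proposition}\label{prop:need}
Let $p\ge Cn^2$ and $s\le p/2$. Then $\mathcal R_r\ge c$ for the class obtained from $\Psg(\Gamma_0)$ by any one of these changes:
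\textup{(i)} the bounds on $\|\beta^0\|,\|\beta^1\|$ are replaced by $\|\beta\|\le K$;
\textup{(ii)} independence in Assumption~\ref{as:error} is replaced by $\E[\varepsilon^d\mid X]=0$;
\textup{(iii)} $\Cov(X)$ is replaced by $\E XX^\top$ in Assumption~\ref{as:design}.
\end{proposition}

\section{Related Work}\label{sec:related}
\subsection{Sparse Differences and Dense Regression}
\citet{ZB} and \citet{GW} test the equality of two dense coefficient vectors. \citet{CKL} estimate a sparse difference at the $\ell_2$ rate $\sqrt{s\log(p\vee n)/n}$ and allow $p\gg n$. Their two samples share a covariance matrix, which selection on covariates generally destroys. \citet{Kato} studies sparse CATEs using estimated outcome regressions and propensity scores.

For dense nuisance parameters with $p$ proportional to $n$, \citet{CW} and \citet{CLM} estimate low-dimensional targets, and \citet{Lu} finds the minimax rate for a linear functional under unknown covariance. \citet{KV} prove upper and lower bounds for the explained variance. Theorem~\ref{thm:lower}(b) shares with their lower bound the idea of hiding signal in an unknown covariance. Our construction must also respect overlap, which is a strong restriction in high dimension \citep{DAmour}.

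\subsection{Information in the Tails}
The idea that tails can overcome bounded selection has several precedents. \citet{Rosenbaum} gains robustness to hidden bias from large matched differences, and \citet{HP} obtain infinite design sensitivity under normal tails. \citet{DMZ} identify selection models from extreme outcomes. Closest to our rates are results on data missing not at random with a Gaussian base law \citep{Ma,VPHK,DKP}. In particular, the second term of our bound has the form found by \citet{Ma} and \citet{VPHK}. These consistency results use the known Gaussian shape, and \citet{Ma} show that sub-Gaussianity alone does not suffice in their problem. In ours, no law is known and each arm serves as the reference for the other. Our models also have no hidden confounder: the logarithmic rate is caused by the dimension.

Several tools are borrowed. The adaptation in \eqref{eq:est} is in the spirit of \citet{Lepski}. Hidden directions and Gauss--Hermite moment matching appear in \citet{DKS} and \citet{WY}. The derivation of correlation decay from convexity goes back to \citet{HS}.

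\section{Conclusion}
Under implicit sparsity and overlap, the CATE can be estimated consistently whenever $s\log(ep/s)=o(n)$. Once $p\ge n^{1+\eta}$, the worst-case error is logarithmic, so fast rates require further assumptions. Our bounds do not determine the exact rate when $s\log(ep/s)=n^{1-o(1)}$, when $p\le n^{1+o(1)}$, or for finite-variance errors with $p\ll n^2$. We also do not know a polynomial-time estimator that dispenses with \eqref{eq:sb}.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $v\ne0$, put $A_\pm(v)=\{x:\pm v^\top(x-\E X)\ge\kappa\|v\|\}$.

\begin{lemma}[Two halfspaces]\label{lem:half}
Under Assumption~\ref{as:design}, $P(X\in A_\pm(v))\ge\kappa$.
\end{lemma}
\begin{proof}
Let $\|v\|=1$ and $T=\pm v^\top(X-\E X)$. Then $K^{-2}\le\E T^2\le K^2$ and $\E T^4\le16K^4$. H\"older's inequality gives $\E T_+=\frac12\E|T|\ge\frac12(\E T^2)^{3/2}(\E T^4)^{-1/2}\ge1/(8K^5)$. By the Paley--Zygmund inequality, $T_+\ge1/(16K^5)\ge\kappa$ with probability at least $(\E T_+)^2/(4\E T^2)\ge\kappa$.
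\end{proof}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $w\ge0$ be a function of one observation and let $u\ge L$. With probability at least $1-1/u$,
\[
\sup_{E\in\mathcal C}|(P_n-P)(w\one_E)|\le C(\E w^2)^{1/2}\sqrt{u/n}.
\]
\end{lemma}
\begin{proof}
Each event in $\mathcal C$ is a pointwise limit of events with rational parameters, so the supremum is measurable. For fixed $d$ and fixed supports, such an event is the intersection of halfspaces in dimensions at most $2s$ and $s+1$. By Sauer's lemma, $\mathcal C$ has at most $2(ep/s)^{3s}(em/s)^{6s}$ traces on $m\ge3s$ points. Its VC dimension $V$ is therefore at most $CL$. For such a class, the expected supremum is at most $C(\E w^2)^{1/2}\sqrt{V/n}$ \citep[Theorems 2.6.4 and 2.14.1]{VW}. Replacing observation $i$ changes the supremum by at most $\max(w_i,w_i')/n$. Its variance is thus at most $\E w^2/n$ by the Efron--Stein inequality. Chebyshev's inequality finishes the proof.
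\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat a general baseline $\mu$. The linear case is $\mu(x)=x^\top\beta^0$, and \eqref{eq:key} holds for any $\mu$. Adding a constant to all outcomes leaves $\widehat\psi_\lambda$ unchanged, so assume $\E\mu(X)=0$.

\emph{Concentration at the true parameter.} Put $R=Y-DX^\top\beta=\mu(X)+\varepsilon^D$, $w_{d,\lambda}=\one\{D=d\}e^{\lambda R}$ and $\sigma^2=K^4+K^2$. Then $\E w_{d,\lambda}\le e^{\sigma^2\lambda^2/2}$ for every real $\lambda$. Apply Lemma~\ref{lem:dev} with $u=4^{|\lambda|+2}L$ for $d\in\{0,1\}$ and all integers $\lambda$. Outside an event of probability at most $5/(24L)$, we have for all these $d$ and $\lambda$
\begin{equation}\label{eq:event}
\sup_{A\in\mathcal H}|(P_n-P)(w_{d,\lambda}\one_A(X))|\le C2^{|\lambda|}e^{\sigma^2\lambda^2}N^{-1/2}.
\end{equation}
For $\lambda=0$ and $N\ge C$, the right side is at most $\kappa\varphi/4$. Hence every $A\in\mathcal H$ with $P(X\in A)\ge\kappa$ lies in $\widehat{\mathcal H}$. Also, every $A\in\widehat{\mathcal H}$ has $P(D=d,X\in A)\ge\kappa\varphi/4$. For the latter sets, the Cauchy--Schwarz inequality gives
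\[
\E[w_{d,\lambda}\one_A(X)]\ge P(D=d,X\in A)^2/\E w_{d,-\lambda}\ge ce^{-\sigma^2\lambda^2/2}.
\]
If $C_1$ is large enough, the sample version of this expectation therefore has relative error at most $\delta_\lambda/8$ for each $\lambda\in\Lambda$. It follows that $|\widehat\psi_\lambda(\beta,A)-\psi_\lambda(\beta,A)|\le\delta_\lambda/2$, and \eqref{eq:key} gives $\osc_\lambda(\beta)\le2\Gamma+\delta_\lambda$. By \eqref{eq:est}, also $\osc_\lambda(\widehat\beta)\le2\Gamma+\delta_\lambda$ for all $\lambda\in\Lambda$.

\emph{Basic inequality.} Let $v=\beta-\widehat\beta\ne0$. Since $\|v\|_0\le2s$, Lemma~\ref{lem:half} shows that $A_\pm=A_\pm(v)\in\widehat{\mathcal H}$. Replacing $\beta$ by $\widehat\beta$ multiplies the weight of treated unit $i$ by $e^{\lambda v^\top X_i}$. Thus
\begin{align*}
\widehat\psi_\lambda(\widehat\beta,A_+)&\ge\widehat\psi_\lambda(\beta,A_+)+\lambda v^\top\E X+\lambda\kappa\|v\|,\\
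\widehat\psi_\lambda(\widehat\beta,A_-)&\le\widehat\psi_\lambda(\beta,A_-)+\lambda v^\top\E X-\lambda\kappa\|v\|.
\end{align*}
Subtraction gives $2\lambda\kappa\|v\|\le\osc_\lambda(\widehat\beta)+\osc_\lambda(\beta)\le2(2\Gamma+\delta_\lambda)$. Sparsity gives $\|v\|_1\le\sqrt{2s}\|v\|$.

\emph{Choice of the tilt.} For $N\ge C$ we have $1\in\Lambda$. Put $x=\min(\Gamma,1)\sqrt N$. If $x\le e^{C_1}$, then $\Gamma\le CN^{-1/2}$ and $\lambda=1$ gives the bound $CN^{-1/2}$. Otherwise take $\lambda=\lfloor(C_1^{-1}\log x)^{1/2}\rfloor\ge1$. Then $\delta_\lambda\le\min(\Gamma,1)$ and $\lambda\ge c\sqrt{\log(e+N\Gamma^2)}$, as required.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:intercept}]
Symmetry gives $M_1(\lambda)M_0(-\lambda)=M_1(-\lambda)M_0(\lambda)$. The constant in \eqref{eq:key} is therefore the same for $\lambda$ and $-\lambda$. Since \eqref{eq:event} covers both signs, the bounds on $\osc_\lambda(\beta)$ and $\osc_\lambda(\widehat\beta)$ persist. For unit $v$ we have $\E(v^\top X)^2\ge K^{-2}$ and $\E(v^\top X)^4\le81K^4$. The Paley--Zygmund inequality gives $P(|v^\top X|\ge1/(2K))\ge1/(144K^8)\ge2\kappa$. So for $v=\beta-\widehat\beta$, one of the halfspaces $A=\{\pm v^\top x\ge\kappa\|v\|\}$ lies in $\widehat{\mathcal H}$. For this $A$, the difference $\widehat\psi_\lambda(b,A)-\widehat\psi_{-\lambda}(b,A)$ changes by at least $2\lambda\kappa\|v\|$ in absolute value between $b=\beta$ and $b=\widehat\beta$. This is the same basic inequality.
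\end{proof}

\section{Proof of Theorem~\ref{thm:fv}}\label{app:fv}
\begin{lemma}[Extrapolation]\label{lem:extra}
Let $F$ be entire with $|F(\mathrm it)|\le\epsilon$ for $0\le t\le1/K$. For $\lambda\ge1$ and every integer $m\ge1$,
\[
|F(\lambda)|\le(4eK\lambda)^m\epsilon+2^{-m}\max_{|z|=5\lambda}|F(z)|.
\]
\end{lemma}
\begin{proof}
Interpolate $F$ at $z_j=\mathrm ij/(Km)$, $0\le j\le m$. Since $|\lambda-z_j|\le2\lambda$, Lagrange's formula bounds the interpolant at $\lambda$ by
\[
\epsilon\sum_{j=0}^m\frac{(2\lambda Km)^m}{j!(m-j)!}=\epsilon\frac{(4\lambda Km)^m}{m!}\le(4eK\lambda)^m\epsilon.
\]
On $|z|=5\lambda$ we have $|z-z_j|\ge4\lambda$ and $|z-\lambda|\ge4\lambda$. Hermite's contour formula then bounds the remainder by $\frac54\,2^{-m-1}\max_{|z|=5\lambda}|F(z)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fv}]
By Lemma~\ref{lem:dev} with $w=1$ and $u=4L$, and by the choice of $\widetilde P$, with the stated probability
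\begin{equation}\label{eq:close}
\sup_{E\in\mathcal C}|P(E)-\widetilde P(E)|\le CN^{-1/2}.
\end{equation}
The rest of the argument is deterministic. Tildes mark the quantities of $\widetilde P$. Let $v=\beta-\widetilde\beta\ne0$, and let $A_\pm=A_\pm(v)$ be centered at the mean under $P$. The events $E_d^\pm=\{D=d,X\in A_\pm\}$ have probability at least $\kappa\varphi/2$ under both models. Define the entire functions
\[
g_d^\pm(z)=\E_P\big[\one_{E_d^\pm}e^{zX^\top(\beta^0+dv)}\big],\qquad
\widetilde g_d^\pm(z)=\E_{\widetilde P}\big[\one_{E_d^\pm}e^{zX^\top\widetilde\beta^0}\big].
\]
Their moduli are at most $e^{C(1+|z|^2)}$, and at most $1$ on the imaginary axis. At real $\lambda\ge1$ they are at least $e^{-C\lambda^2}$, by the Cauchy--Schwarz argument of Appendix~\ref{app:main}.

\emph{Removing the errors.} Let $\chi_d$ be the characteristic function of $\varepsilon^d$. Consider the law of $Y-dX^\top\widetilde\beta$ restricted to $E_d^\pm$. Its Fourier transform is $\chi_d(t)g_d^\pm(\mathrm it)$ under $P$ and $\widetilde\chi_d(t)\widetilde g_d^\pm(\mathrm it)$ under $\widetilde P$. Both restricted laws have bounded second moments, and by \eqref{eq:close} their distribution functions differ by at most $CN^{-1/2}$. Integrate by parts on $(-T,T]$ with $T=N^{1/6}$. For $|t|\le1$, the transforms then differ by at most $CTN^{-1/2}+CT^{-2}\le CN^{-1/3}$.

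Put $F_d=g_d^+\widetilde g_d^--g_d^-\widetilde g_d^+$. On the imaginary axis,
\[
\chi_dF_d=(\chi_dg_d^+-\widetilde\chi_d\widetilde g_d^+)\widetilde g_d^--(\chi_dg_d^--\widetilde\chi_d\widetilde g_d^-)\widetilde g_d^+ .
\]
For $|t|\le1/K$ we have $|\chi_d(t)|\ge1-K^2t^2/2\ge1/2$, and so $|F_d(\mathrm it)|\le CN^{-1/3}$.

\emph{Passing to a real tilt.} Lemma~\ref{lem:extra} gives
\[
\bigg|\frac{g_d^+(\lambda)\widetilde g_d^-(\lambda)}{g_d^-(\lambda)\widetilde g_d^+(\lambda)}-1\bigg|\le e^{C\lambda^2}\big\{(4eK\lambda)^mN^{-1/3}+2^{-m}\big\}.
\]
Take $m=\lceil C_2\lambda^2\rceil$ with $C_2$ large, and then $\lambda^2=c\log N/\log\log N$ with $c$ small. For $N\ge C$, we have $\lambda\ge1$ and the right side is at most $1/2$. As in \eqref{eq:key} and the basic inequality, overlap gives, at the argument $\lambda$,
\[
\log\frac{g_1^+g_0^-}{g_0^+g_1^-}\ge2\lambda\kappa\|v\|-2\Gamma_0,\qquad
\log\frac{\widetilde g_1^+\widetilde g_0^-}{\widetilde g_0^+\widetilde g_1^-}\le2\Gamma_0 .
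\]
The two logarithms differ by at most $\log3$. Hence $\|v\|\le C/\lambda$. The $\ell_1$ bound follows from $\|v\|_0\le2s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lasso}}\label{app:lasso}
\paragraph{Basic inequality.} Since $N'\ge C$, we have $\lambda\ge1$. Put $a^*=\lambda^{-1}\{\ell_0+\log M_1(\lambda)-\log M_0(\lambda)\}$. As $0\le\log M_d(\lambda)\le K^2\lambda^2/2$, the pair $(a^*,\beta)$ is feasible in \eqref{eq:lasso}. Define
\[
w_1=De^{\lambda(Y-a^*-X^\top\beta)},\qquad w_0=(1-D)e^{\lambda Y},\qquad\Delta=\lambda\{a-a^*+X^\top(b-\beta)\}.
\]
With $\ell=\logit\pi(X)-\ell_0$ and $\bar w=(1-\pi(X))M_0(\lambda)e^{\lambda X^\top\beta^0}$, we have $\E[w_0\mid X]=\bar w$ and $\E[w_1\mid X]=\bar we^\ell$.

Let $g(x)=e^{-x}-1$ for $x\ge-\Gamma_0-1$, and extend $g$ to the left by its tangent. Then $g$ is convex and $C$-Lipschitz, $g(0)=0$, and $g(x)\le e^{-x}-1$. Write $\widehat\Delta$ for $\Delta$ at the minimizer. Comparison with $(a^*,\beta)$ gives $P_n[w_1g(\widehat\Delta)+w_0\widehat\Delta]\le0$. Therefore, with the expectation taken over a fresh $X$,
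\[
\E\big[\bar w\,F_\ell(\widehat\Delta)\big]\le\Xi:=\sup_{(a,b)\text{ feasible}}\big|(P_n-P)[w_1g(\Delta)+w_0\Delta]\big|,\qquad F_\ell(x)=e^\ell g(x)+x.
\]

\paragraph{Curvature.} The function $F_\ell$ is convex, $F_\ell'(\ell)=0$, and $F_\ell''\ge1/e$ on $(\ell-1,\ell+1)$. Also $F_\ell(\ell)=1+\ell-e^\ell\ge-C\Gamma^2$. With $h(t)=\min(t,t^2)$, it follows that $F_\ell(x)\ge h(|x-\ell|)/(2e)-C\Gamma^2$.

Put $m=M_0(\lambda)\E e^{\lambda X^\top\beta^0}$, so that $m\ge e^{-K^2\lambda}$ and $\varphi m\,dQ_\lambda\le\bar w\,dP\le m\,dQ_\lambda$. Then $\E_{Q_\lambda}h(|\widehat\Delta-\ell|)\le C(\Gamma^2+\Xi/m)$. By \eqref{eq:sb}, the left side is at least $\kappa_1h\big((\kappa_1\lambda\|\widehat\beta_{\mathrm L}-\beta\|-\Gamma)_+\big)$. Whenever $\Xi\le m$, we obtain
\begin{equation}\label{eq:lassobound}
\lambda\|\widehat\beta_{\mathrm L}-\beta\|\le C(K,\varphi,\kappa_1)\big(\Gamma+\sqrt{\Xi/m}\big).
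\end{equation}

\paragraph{The empirical process.} Let $w=w_0+w_1$, so that $\E w^4\le e^{C\lambda^2}$. In this paragraph $X^{(j)}$ is the $j$th covariate, $X^{(0)}=1$, and $\rho_1,\dots,\rho_n$ are independent random signs. Each summand of $\Xi$ is a $C$-Lipschitz function of $w\Delta$ that vanishes at zero. Symmetrization and the contraction inequality \citep[Theorem 4.12]{LT} give
\[
\E\,\Xi\le C\,\E\sup_{(a,b)}|P_n\rho w\Delta|\le C\lambda(\lambda+\sqrt s)\,\E\max_{0\le j\le p}|P_n\rho wX^{(j)}|.
\]
Put $B^4=n/\log(ep)$, $S_j=X^{(j)}\one\{|X^{(j)}|\le B\}$ and $T_j=X^{(j)}-S_j$. For any functions $\xi_j$ of one observation and $t>0$, Jensen's inequality gives
\[
\E\max_jP_n\xi_j\le\frac{\log(p+1)}{nt}+\max_j\frac{\E e^{t\xi_j}-1}{t}.
\]
With $t=B^{-4}$ this yields $\E\max_jP_nS_j^4\le C$. With a small constant $t$ it yields $\E\max_jP_nT_j^2\le CB^{-4}$, because $\E e^{tT_j^2}-1\le B^{-4}\E[(X^{(j)})^4e^{t(X^{(j)})^2}]$. By Hoeffding's maximal inequality and the Cauchy--Schwarz inequality,
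\[
\E_\rho\max_j|P_n\rho wX^{(j)}|\le CB^{-2}(P_nw^4)^{1/4}\max_j(P_nS_j^4)^{1/4}+(P_nw^2)^{1/2}\max_j(P_nT_j^2)^{1/2}.
\]
The right side has mean at most $e^{C\lambda^2}B^{-2}$. Hence $\E\,\Xi/m\le e^{C\lambda^2}(N')^{-1/2}\le(N')^{-1/3}$ if the constant in $\lambda$ is small. By Markov's inequality, $\Xi/m\le(N')^{-1/6}$ with probability at least $1-(N')^{-1/6}$. Now apply \eqref{eq:lassobound}.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
We use repeatedly that two Bernoulli laws with log-odds $x$ and $y$ have divergence at most $(x-y)^2/8$. This holds because $\log(1+e^x)$ has second derivative at most $1/4$. To \emph{clip} log-odds means to project them onto $[-\Gamma,\Gamma]$, leaving the law of the covariates and potential outcomes unchanged.

\subsection{Two Constructions}
\paragraph{Hiding a coordinate.} Let $a$ be uniform on the unit sphere of $\R^q$, and let $G_1,\dots,G_n$ be independent standard Gaussian vectors. For $h\in\R^n$, let $\mathsf K_h$ be the law of the matrix $\bm Z$ with rows $ah_i+(I-aa^\top)G_i$.

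\begin{lemma}\label{lem:hide}
If $q\ge2n+8$, then $\TV(\mathsf K_h,\mathsf K_0)\le\|h\|^2/\sqrt q$.
\end{lemma}
\begin{proof}
Both laws are invariant under right rotations, so it suffices to compare the Gram matrices. We have $\bm Z\bm Z^\top=hh^\top+M$, where $M$ is a standard $n\times n$ Wishart matrix with $q-1$ degrees of freedom. Its density is proportional to $\det(M)^{(q-n-2)/2}e^{-\operatorname{tr}M/2}\one\{M\succ0\}$, which is continuously differentiable on the symmetric matrices. Integrating its derivative in the direction $hh^\top$ gives
\[
\TV(\mathsf K_h,\mathsf K_0)\le\tfrac14\E\big|(q-n-2)h^\top M^{-1}h-\|h\|^2\big|.
\]
For $h\ne0$, the variable $\|h\|^2/h^\top M^{-1}h$ has the $\chi^2_{q-n}$ law \citep[Theorem 3.2.12]{Muirhead}. Since $(q-n-2)/\chi^2_{q-n}$ has mean $1$ and variance $2/(q-n-4)\le4/q$, the claim follows.
\end{proof}

Suppose now that $h_i=H_i$, where the $H_i$ and any other variables are generated independently of $(a,G_1,\dots,G_n)$, and $\E H_i^2\le4$. If $q\ge6400n^2$, then replacing $\bm Z$ by an independent draw from $\mathsf K_0$ changes its joint law with those variables by at most $1/20$ in total variation.

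\paragraph{The sign construction.} Its inputs are a random vector $\widetilde Z\in\R^{p-s}$ with law $\nu$, a vector $\gamma$, a number $\tau$, and a symmetric law for both errors. Let $u=s^{-1/2}(1,\dots,1)^\top\in\R^s$. Independently of everything else, draw two uniform random signs $U,V$ and $G\sim\mathcal N(0,I_s)$. Set
\begin{gather*}
W=uU+(I-uu^\top)G,\qquad Z=V\widetilde Z,\qquad X=(W,Z),\qquad D=(1+UV)/2,\\
Y^d=\gamma^\top Z+(2d-1)\tau u^\top W+\varepsilon^d .
\end{gather*}
Then $\beta=2\tau(u,0)$ and $\E X=0$. The vector $W$ is isotropic, $1$-sub-Gaussian and independent of $Z$. If $\check\nu$ is the law of $-\widetilde Z$, then
\[
\logit\pi(X)=U\log\frac{d\nu}{d\check\nu}(Z),\qquad Y=V\widetilde Y,\qquad\widetilde Y=\gamma^\top\widetilde Z+\tau+\widetilde\varepsilon .
\]
Here $\widetilde\varepsilon=V\varepsilon^D$ has the error law and is independent of $(U,V,G,\widetilde Z)$. The sample is thus a fixed randomization of $(\widetilde Z_i,\widetilde Y_i)_{i\le n}$, and negating all $\widetilde Y_i$ negates all $Y_i$.

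\begin{lemma}\label{lem:flip}
Let $\mathcal P$ be closed under negation of the outcomes. Consider a prior on $\mathcal P$ under which $\beta=2\tau(u,0)$, where $\tau$ has a fixed sign and $|\tau|\ge\tau_0>0$. If negating all $Y_i$ changes the marginal law of the sample by less than $1/2$ in total variation, then $\mathcal R_r(\mathcal P)\ge2\tau_0$.
\end{lemma}
\begin{proof}
We have $|(u,0)^\top(\widehat b-\beta)|\le s^{1/2-1/r}\|\widehat b-\beta\|_r$. If $\mathcal R_r(\mathcal P)<2\tau_0$, the sign of $(u,0)^\top\widehat b$ for a suitable estimator separates the two marginal laws with both error probabilities at most $1/4$. Their distance would then be at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Assume $\Gamma>0$. For a small constant $c_0\le1/20$, put
\[
\theta=\frac{c_0\Gamma}{\sqrt{\log(e+n\Gamma^2)}},\qquad k=\Big\lceil\frac{10\log n}{\log(p/n)}\Big\rceil,\qquad q=\Big\lfloor\frac{p-s}k\Big\rfloor .
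\]
Choose $c_0$ so that $\theta\le1$ and $8\theta^2\le\Gamma$. For large $n$ we have $k\le\log n\le\sqrt{p/n}$, and so $n/q\le4kn/p\le4\sqrt{n/p}$.

\paragraph{Step 1: a chain of blocks.} Draw independent $a_1,\dots,a_k\sim\mathcal N(0,I_q/q)$, conditioned on $\alpha_j:=\|a_j\|^2\in[1/2,2]$. These vectors are common to all units and form the prior. For each unit, draw independent standard Gaussian scalars $\xi_0,\dots,\xi_{k-1}$ and vectors $G^{(1)},\dots,G^{(k)}\in\R^q$, and put $\xi_k=\theta$. Let $\widetilde Z$ consist of the blocks
\[
\widetilde Z^{(j)}=a_j(\xi_{j-1}+\xi_j)+G^{(j)},\qquad j=1,\dots,k,
\]
padded with independent standard Gaussian coordinates, which play no further role. Given the $a_j$, we have $\widetilde Z\sim\mathcal N(m,\Sigma)$ with $\|m\|^2\le2\theta^2$ and $I\preceq\Sigma\preceq9I$.

Gaussian regression gives $\xi_0=\gamma^\top\widetilde Z+\tau+\widetilde\varepsilon$. Here $\widetilde\varepsilon$ is centered Gaussian, independent of $\widetilde Z$, with variance at most $1$, and $\|\gamma\|^2\le\gamma^\top\Sigma\gamma\le1$. Use these inputs in the sign construction, so that we may take $\widetilde Y=\xi_0$. The vector $Z$ is distributed as $Vm+\mathcal N(0,\Sigma)$. It is $4$-sub-Gaussian with covariance at least $I$.

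\paragraph{Step 2: the size of $\tau$.} We have $\tau=\E[\xi_0\mid\widetilde Z=0]$. Put $x_j=(-1)^{k-j}\E[\xi_j\mid\widetilde Z=0]$. A Gaussian mean is also the mode, so these numbers minimize
\[
\sum_{j=0}^{k-1}x_j^2+\sum_{j=1}^k\alpha_j(x_j-x_{j-1})^2\qquad\text{subject to }x_k=\theta .
\]
With $\alpha_0=0$, the first-order conditions are $\alpha_{j+1}(x_{j+1}-x_j)=x_j+\alpha_j(x_j-x_{j-1})$ for $0\le j<k$. They determine each $x_j$ as a multiple of $x_0$. If $x_0>0$, induction gives $x_j\le x_{j+1}\le7x_j$. Since $x_k=\theta>0$, we conclude that
\begin{equation}\label{eq:tau}
7^{-k}\theta\le(-1)^k\tau\le\theta .
\end{equation}

\paragraph{Step 3: overlap.} The log-odds of treatment have absolute value $|2m^\top\Sigma^{-1}\widetilde Z|$. The variable inside is $\mathcal N(2\varrho,4\varrho)$ with $\varrho=m^\top\Sigma^{-1}m\le2\theta^2$. Clip the log-odds. The resulting model lies in $\Psg(\Gamma)$. A standard Gaussian $g$ satisfies $\E(|g|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. The divergence between the clipped and unclipped samples is therefore at most
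\[
\frac n8\E\big(\sqrt8\,\theta|g|-\Gamma/2\big)_+^2\le n\theta^2e^{-\Gamma^2/(64\theta^2)}\le\frac{nc_0^2\Gamma^2}{e+n\Gamma^2}\le c_0^2 .
\]
By Pinsker's inequality, clipping costs at most $1/20$ in total variation. By Lemma~\ref{lem:flip} and \eqref{eq:tau}, it remains to show that negating the outcomes changes the unclipped marginal law by $o(1)$. The claimed bound then follows from $10\log7<20$.

\paragraph{Step 4: the marginal likelihood.} Collect the variables of the $n$ units into vectors $\bm\xi_j\in\R^n$ and $n\times q$ matrices $\bm Z_j$. Let $B$ be the centered ball of radius $2\sqrt n$ in $\R^n$, which contains $\bm\xi_k=\theta\one$. Remove the conditioning on the $a_j$, and condition instead on $\bm\xi_0,\dots,\bm\xi_{k-1}\in B$. By chi-squared tail bounds, this costs at most $Cke^{-cn}$ in total variation.

Put $h_j=\bm\xi_{j-1}+\bm\xi_j$, so that $\|h_j\|\le4\sqrt n$. Given the $\bm\xi_j$, the columns of all the $\bm Z_j$ are now independent, and those of $\bm Z_j$ have law $\mathcal N(0,I+h_jh_j^\top/q)$. The density of $\bm Z_j$ relative to a standard Gaussian matrix is $e^{f_j(h_j)}$, where
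\[
f_j(h)=\frac q2\,\omega(t)+\frac{h^\top E_jh}{2(1+t)},\quad t=\frac{\|h\|^2}q,\quad\omega(t)=\frac t{1+t}-\log(1+t),\quad E_j=\frac{\bm Z_j\bm Z_j^\top}q-I .
\]
The first term has Hessian $\omega'(t)I+2\omega''(t)hh^\top/q$. Since $|\omega'(t)|\le t$ and $|\omega''(t)|\le1$, its norm is at most $3t$. By the product rule, the Hessian of the second term has norm at most
\[
\|E_j\|\Big\{1+\frac{5t}{(1+t)^2}+\frac{4t^2}{(1+t)^3}\Big\}\le3\|E_j\|.
\]
The singular values of an $n\times q$ standard Gaussian matrix lie in $[\sqrt q-2\sqrt n,\sqrt q+2\sqrt n]$ with probability at least $1-2e^{-n/2}$ \citep{DS}. Also $\|h_j\|^2/q\le16n/q$. Hence the event $\mathcal E=\{\max_j\|E_j\|\le C\sqrt{n/q}\}$ has probability at least $1-2ke^{-n/2}$. It depends only on the $\bm Z_j$, and on it
\[
\|\nabla^2f_j(h)\|\le\zeta:=C\sqrt{n/q}\qquad\text{for }\|h\|\le4\sqrt n .
\]
For large $n$ we have $2\zeta\le(n/p)^{1/5}\le1/3$, and therefore $(2\zeta)^k\le n^{-2}$.

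\paragraph{Step 5: decay along the chain.} Fix matrices $\bm Z_j$ in $\mathcal E$. For $y,z\in B$, define
\[
F_1(y,z)=f_1(y+z),\qquad F_{j+1}(y,z)=\log\int_B\exp\big\{F_j(y,w)+f_{j+1}(w+z)-\|w\|^2/2\big\}\,dw .
\]
The conditional density of $\bm\xi_0=(\widetilde Y_i)_{i\le n}$ is proportional to $\one_B(y)\exp\{F_k(y,\theta\one)-\|y\|^2/2\}$. Each $f_j$ is even, so $F_j(-y,-z)=F_j(y,z)$. We claim that on $B\times B$,
\begin{equation}\label{eq:decay}
\|\nabla^2_{zz}F_j\|\le2\zeta,\qquad\|\nabla^2_{yz}F_j\|\le(2\zeta)^j .
\end{equation}
This is clear for $j=1$. Suppose it holds for $j$, and normalize the integrand defining $F_{j+1}$ to a probability density in $w$. It is supported on a convex set, and its negative logarithm has Hessian at least $(1-3\zeta)I\succeq I/2$. By the inequality of \citet{BL}, every smooth $\phi$ then has $\operatorname{Var}\phi\le2\E\|\nabla\phi\|^2$ under this density. Differentiation under the integral gives
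\begin{align*}
\nabla^2_{zz}F_{j+1}&=\E\nabla^2f_{j+1}(w+z)+\Cov\big(\nabla f_{j+1}(w+z)\big),\\
\nabla^2_{yz}F_{j+1}&=\Cov\big(\nabla_yF_j(y,w),\nabla f_{j+1}(w+z)\big).
\end{align*}
Apply the variance inequality to unit projections of these gradients. The two norms are at most $\zeta+2\zeta^2\le2\zeta$ and $2(2\zeta)^j\zeta$, respectively. This proves \eqref{eq:decay}.

Finally, for $z=\theta\one$, the symmetry of $F_k$ gives
\[
2\{F_k(y,z)-F_k(-y,z)\}=\int_{-1}^1\!\int_{-1}^1y^\top\nabla^2_{yz}F_k(ty,t'z)\,z\,dt\,dt' .
\]
Thus $|F_k(y,z)-F_k(-y,z)|\le2\|y\|\|z\|(2\zeta)^k\le4/n$. On $\mathcal E$, the conditional laws of $\bm\xi_0$ and $-\bm\xi_0$ are therefore within $4/n$ in total variation. This is the bound required in Step 3.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (c)}
In both parts $p\ge L\ge C$. Put $p'=\lfloor p/2\rfloor$ and $s'=\min(s,\lfloor p/16\rfloor)\ge s/32$. We use the sparse Varshamov--Gilbert lemma \citep[Lemma 4.14]{RH}. Since $s'\le p'/8$, it gives a set $\mathcal U\subset\{0,(s')^{-1/2}\}^{p'}$ of unit vectors, any two of which differ in at least $s'/2$ positions, with $\log|\mathcal U|\ge(s'/8)\log\{1+p'/(2s')\}\ge cL$. These vectors are $c$-separated in the norm $s^{1/2-1/r}\|\cdot\|_r$. By Fano's inequality, laws indexed by $\mathcal U$ cannot be identified with average error below $1/2$ if each has divergence at most $\frac14\log|\mathcal U|$ from one fixed law.

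(a) Take $X\sim\mathcal N(0,I)$, $\pi=1/2$, standard Gaussian errors, $\beta^0=0$, and $\beta=\theta(u,0)$ for $u\in\mathcal U$. The divergence from the sample with $\beta=0$ is $n\theta^2/4$. Choose $\theta=c\min(1,N^{-1/2})$.

(c) Assume $\Gamma>0$, and let $\theta=c_0\Gamma/\log(e+N\Gamma^2)\le1$ with $c_0$ small. Let $Q$ be the law of independent variables $W\sim\mathcal N(0,I_{p'})$, a uniform sign $S=2D-1$, and $Y\sim\mathcal N(0,1)$. Fix $u\in\mathcal U$ and put $H=Y-\theta Su^\top W$. One can generate $Q$ by drawing $(W,H)$, then drawing $S$ with log-odds $\ell=-2\theta Hu^\top W$, and setting $Y=H+\theta Su^\top W$. Let $Q_u$ be the law of $(W,S,Y)$ obtained by clipping $\ell$. The variable $Hu^\top W$ has exponential tails, uniformly in $u$ and $\theta$. Hence
\[
n\KL(Q_u,Q)\le\frac n8\E(|\ell|-\Gamma)_+^2\le Cn\theta^2e^{-c\Gamma/\theta}\le\frac{Cc_0^2LN\Gamma^2}{e+N\Gamma^2}\le\frac14\log|\mathcal U| .
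\]
Let $X=(W,Z)$ with $Z=aH+(I-aa^\top)G\in\R^{p-p'}$, and let $Y^d=a^\top Z+(2d-1)\theta u^\top W$, with zero errors. The law of $X$ is a mixture of two centered Gaussian laws with covariances at most $4I$, and $\Cov(X)\succeq I$. For every unit $a$, this model lies in $\Psg(\Gamma)$ and has $\beta=2\theta(u,0)$. For uniform $a$, Lemma~\ref{lem:hide} puts the sample law within $1/20$ of $Q_u^{\otimes n}\otimes\mathsf K_0$. Every rule for identifying $u$ thus has average error at least $1/2-1/20>1/4$, and $\mathcal R_r\ge c\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(d)}
Let $k=\lceil3\log n/\log\log n\rceil$ and $\theta=\Gamma_0/(4\sqrt k)$. For large $n$ we have $k!\ge n^2$ and $\theta\le1$.

\paragraph{The hidden variable.} Let $\nu_k$ be the Gauss--Hermite law. It is the spectral measure, at the first basis vector, of the $k\times k$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. It is symmetric and supported on $[-2\sqrt k,2\sqrt k]$. Its moments are sums of positive weights over paths, and the sums for the infinite matrix are the standard Gaussian moments. So its even moments are at most the Gaussian ones, with equality below order $2k$. For $M(z)=\int e^{zx}d\nu_k(x)$, this gives
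\begin{equation}\label{eq:GH}
1\le M(t)\le e^{t^2/2}\quad(t\in\R),\qquad|M(z)-e^{z^2/2}|\le\sum_{j\ge k}\frac1{j!}\le\frac2{k!}\quad(|z|^2\le2).
\end{equation}
Let $H$ have law $e^{-\theta x}d\nu_k(x)/M(\theta)$. In the sign construction, take $\widetilde Z=aH+(I-aa^\top)G'$ with $G'$ standard Gaussian, $\gamma=a$ and $\tau=\theta$. The prior makes $a$ uniform on the unit sphere of $\R^{p-s}$. Let the errors have density proportional to $\{\sin(x/4)/x\}^4$. This law has variance $12\le K^2$, and its characteristic function vanishes outside $[-1,1]$.

\paragraph{Membership in $\Pfv$.} The log-odds have absolute value $2\theta|H|\le\Gamma_0$. The variable $VH$ has law $\cosh(\theta x)d\nu_k(x)/M(\theta)$, so its variance is at least $e^{-1/2}$. Comparison of even moments with the Gaussian ones gives
\[
\E e^{tVH}-1\le e^{\theta^2/2}\big\{e^{t^2/2}\cosh(t\theta)-1\big\}\le2(e^{t^2}-1)\le e^{2t^2}-1 .
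\]
Thus $X$ is $2$-sub-Gaussian, $\E H^2\le4$, and the model lies in $\Pfv$ for every $a$.

\paragraph{Near symmetry.} The characteristic function of $H+\theta$ is $e^{\mathrm it\theta}M(\mathrm it-\theta)/M(\theta)$. The number $e^{\mathrm it\theta}e^{(\mathrm it-\theta)^2/2}$ is real. By \eqref{eq:GH}, the imaginary part of the characteristic function is therefore at most $2/k!$ in absolute value on $[-1,1]$. Fourier inversion shows that the densities of $\widetilde Y=H+\theta+\widetilde\varepsilon$ and $-\widetilde Y$ differ by at most $2/k!$ everywhere. Both have bounded second moments, so truncation at $(k!)^{1/3}$ gives $\TV(\widetilde Y,-\widetilde Y)\le C(k!)^{-2/3}\le Cn^{-4/3}$. By Lemma~\ref{lem:hide}, negating the outcomes changes the marginal sample law by at most $1/10+Cn^{-1/3}$. Lemma~\ref{lem:flip} gives $\mathcal R_r(\Pfv)\ge2\theta$.\qed

\subsection{Proof of Proposition~\ref{prop:need}}
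(i) Take $X\sim\mathcal N(0,I)$, $\pi=1/2$, standard Gaussian errors, $\beta=(u,0)$ with $u$ as in the sign construction, and the prior $\beta^0\sim\mathcal N(0,R^2I)$. Let $\bm X$ be the design matrix. Given the covariates and treatments, the outcome vector is Gaussian with a mean free of $R$ and covariance $I+R^2\bm X\bm X^\top$. Since $\bm X\bm X^\top$ is almost surely invertible, the effect of negating the outcomes tends to zero as $R\to\infty$. Apply Lemma~\ref{lem:flip}.

(ii) Let $H$ equal $1$ with probability $\varphi$ and $-1$ otherwise. In the sign construction, take $\widetilde Z=aH+(I-aa^\top)G'$, $\gamma=a$ and $\tau=1-2\varphi$, with $a$ uniform. Replace the errors by $\varepsilon^d=-(2d-1)U(H^d+\tau)$, where $H^0,H^1$ are independent copies of $H$. These errors are bounded by $2$ and satisfy $\E[\varepsilon^d\mid X]=0$. The design is isotropic and $1$-sub-Gaussian, and Assumption~\ref{as:overlap} holds. Now $\widetilde Y=H-H^D$ is exactly symmetric, and $(\widetilde Z,\widetilde Y)$ is independent of $(U,V,G)$. Lemmas~\ref{lem:hide} and~\ref{lem:flip} give $\mathcal R_r\ge2(1-2\varphi)$.

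(iii) Repeat (ii) with $U\equiv1$. The errors are then independent of each other and of $X$, while $\E XX^\top=I$ and $\|\E X\|=1$.\qed

\end{document}
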